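# ON THE ACCURACY OF THE LAGRANGE MULTIPLIER IN A REGULARIZED QUADRATIC PROGRAMMING PROBLEM WITH APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization of a least squares problem on an ellipsoid $\|Bu\|\le r$ in a Hilbert space leads to a scalar equation whose root approximates the Lagrange multiplier. We determine the accuracy of this root when both operators and the right-hand side are known with error $\varepsilon$, the regularization parameter equals $\varepsilon$, and the exact problem has a solution. No source condition is imposed. The error is $O(\sqrt\varepsilon)$ for every radius at which a solution exists, but it is $O(\varepsilon\ln(1/\varepsilon))$ for almost every such radius. More generally, for $0<\gamma\le1$ it is $O(\varepsilon\ln^{1/\gamma}(1/\varepsilon))$ outside a set of radii of zero $\gamma$-dimensional Hausdorff measure. Examples show that none of these orders can be improved in general. Whenever the multiplier is positive, the worst-case error of the root has the same order as the local modulus of continuity of the exact multiplier.

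MSC (2010) 49K40, 47A52, 65J20, 31A15

Key words: quadratic programming, ill-posed problems, Lagrange multiplier, logarithmic capacity

## 1 Introduction

Given real Hilbert spaces $H,F,G$, operators $A\in\mathcal L(H,F)$, $B\in\mathcal L(H,G)$ and an element $f\in F$, consider for $r>0$ the problem

$$J(u)=\tfrac12\|Au-f\|^2\to\inf,\qquad \|Bu\|\le r. \tag{1.1}$$

The ellipsoid may be unbounded, so the infimum need not be attained. We call the radius $r$ *admissible* if it is attained, and then write $u_*$ for the solution of least norm. Put $M_t=A^*A+tB^*B$. By the Kuhn–Tucker theorem, a feasible $u$ is a solution if and only if there is $\lambda\ge0$ with

$$M_\lambda u=A^*f,\qquad \lambda(\|Bu\|^2-r^2)=0. \tag{1.2}$$

The multiplier $\lambda$ is unique, because $Au$ is the same for all solutions and

$$\lambda r^2=\langle f-Au,Au\rangle. \tag{1.3}$$

It measures the sensitivity of the optimal value to the size of the ellipsoid. The available data $\tilde A,\tilde B,\tilde f$ are assumed to satisfy

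$$\|\tilde A-A\|\le\varepsilon,\qquad\|\tilde B-B\|\le\varepsilon,\qquad\|\tilde f-f\|\le\varepsilon. \tag{1.4}$$

Jaćimović, Krnić and Obradović [5] regularize this problem by means of the regularizing functions of [12]. For general convex constraints see [6], [9]. As in the finite-dimensional case [4], their algorithm reduces to one scalar equation for an approximate multiplier. In [5] the root of this equation is an auxiliary quantity, which is shown to stay bounded. We ask how close it is to $\lambda$.

General perturbation theory [1] gives Lipschitz stability of multipliers under second order sufficient conditions. These fail, for example, when $H$ is infinite-dimensional and $A,B$ are compact. The Hölder estimates in [7], [13] concern finite-dimensional problems on a ball. In the ill-posed case one can insert an estimate of the solution into (1.3), but such estimates require additional assumptions [2]. Under the source condition $u_*=|A|^ph$, the order in [5] is $\varepsilon^{p/(p+2)}$ for exactly known $B$.

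We show that, for almost every admissible radius, the root is more accurate than any of these powers, without a source condition. Theorem 1 gives the exact order of its worst-case error for each problem with $\lambda>0$. Theorem 2 estimates this order in terms of the size of an exceptional set of radii. Theorem 3 shows that the orders $\sqrt\varepsilon$ and $\varepsilon\ln^{1/\gamma}(1/\varepsilon)$ obtained there are sharp. The improvement comes from the analytic dependence of regularized solutions on the multiplier, which allows us to apply an inequality of Bernstein type.

## 2 Regularization Method and the Error of the Multiplier

Let $g_\alpha$, $\alpha>0$, be Borel functions on $[0,\infty)$ such that

$$\max\{x,\alpha\}\le 1/g_\alpha(x)\le x+\alpha. \tag{2.1}$$

These are conditions (2.2), (2.3) of [5] with $\beta=1$, except that the lower bound for $g_\alpha$, printed there as $1/(1+\beta\alpha)$, is taken to be $1/(x+\alpha)$. They hold for Tikhonov's method and, after rescaling $\alpha$, for its iterated versions. No further qualification is needed.

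We take $\alpha=\varepsilon$ and put $Q=g_\varepsilon(\tilde A^*\tilde A)^{-1}$, $b=\tilde A^*\tilde f$ and

$$s(t)=(Q+t\tilde B^*\tilde B)^{-1}b,\qquad \varphi(t)=\|\tilde Bs(t)\|^2,\qquad t\ge0. \tag{2.2}$$

Following [5], the algorithm returns any $\mu\ge0$ such that

$$r^2-\varepsilon\le\varphi(\mu)\le r^2,\qquad\text{or}\qquad \mu=0\ \text{ and }\ \varphi(0)\le r^2. \tag{2.3}$$

For a choice $\alpha>\varepsilon$, all upper estimates below hold with $\alpha$ in place of $\varepsilon$.

Fix an admissible $r$. We compare three quantities.

* The *error of the method* $\Delta_r(\varepsilon)$ is the supremum of $|\mu-\lambda|$ over all data (1.4) and all $\mu$ satisfying (2.3).
* The *local modulus* $\omega_r(\varepsilon)$ is the supremum of $|\tilde\lambda-\lambda|$ over all triples (1.4) for which problem (1.1) with data $\tilde A,\tilde B,\tilde f$ has a solution $\tilde u$ with $\|\tilde u-u_*\|\le1$. Here $\tilde\lambda$ is the exact multiplier of that problem.
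* If $\lambda>0$, we put $q=B^*Bu_*$ and
$$N_r(\varepsilon)=\|(M_\lambda+\varepsilon I)^{-1}q\|.$$

If $A,B,f$ are the observed data, then any triple in the definition of $\omega_r$ may be the true one. Hence no procedure can guarantee an error smaller than $\omega_r(\varepsilon)/2$ for all of them.

To treat $\Delta_r$ and $\omega_r$ together, we consider (2.2), (2.3) for any $b$, $\tilde B$ and self-adjoint $Q$ such that

$$Q\ge\varepsilon I,\qquad \|Q-A^*A\|+\|b-A^*f\|+\|\tilde B-B\|\le c_0\varepsilon,\qquad \langle b,x\rangle^2\le c_0\langle Qx,x\rangle\quad(x\in H). \tag{2.4}$$

For $\varepsilon\le1$ and a suitable $c_0=c_0(A,B,f,r)$, these conditions hold for the method, by (2.1). For a triple from the definition of $\omega_r$, they hold with

$$Q=\tilde A^*\tilde A+\varepsilon I,\qquad b=\tilde A^*\tilde f+\varepsilon\tilde u.$$

In that case $s(\tilde\lambda)=\tilde u$, so $\mu=\tilde\lambda$ satisfies (2.3).

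In this section $c$ denotes positive constants depending only on $A,B,f,r,c_0$, and $\varepsilon\le1$ is sufficiently small in terms of the same quantities.

**Lemma 2.1.** *Under (2.4), for all $t>0$,*

$$t\varphi(t)\le c_0,\qquad \frac{2\varphi(t)^2}{c_0}\le-\varphi'(t)\le\frac{2\varphi(t)}t.$$

*Proof.* Write $L=Q+t\tilde B^*\tilde B$, $s=s(t)$ and $y=\tilde B^*\tilde Bs$. From $\langle Ls,s\rangle^2=\langle b,s\rangle^2\le c_0\langle Ls,s\rangle$ we get $t\varphi\le\langle Ls,s\rangle\le c_0$. Differentiation gives $-\varphi'=2\langle L^{-1}y,y\rangle$. The lower estimate follows from

$$\varphi^2=\langle y,s\rangle^2\le\langle L^{-1}y,y\rangle\langle Ls,s\rangle,$$

and the upper one from $\|\tilde BL^{-1/2}\|^2\le1/t$. ∎

In particular, a number $\mu$ satisfying (2.3) exists. Since $\|B(M_t+\varepsilon I)^{-1/2}\|^2\le1/t$, we also have

$$\|B(M_t+\varepsilon I)^{-1}\|\le(t\varepsilon)^{-1/2},\qquad\|B(M_t+\varepsilon I)^{-1}B^*\|\le1/t. \tag{2.5}$$

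**Lemma 2.2.** *Let $\lambda>0$. The function $N_r$ is positive and nonincreasing, and $N_r(\varepsilon)=o(\varepsilon^{-1/2})$ as $\varepsilon\to0$. It is bounded if and only if $q$ belongs to the range of $M_\lambda$.*

*Proof.* We have $q\ne0$, since $\langle q,u_*\rangle=r^2$. Let $m$ be the spectral measure of $M_\lambda$ associated with $q$. Then $N_r(\varepsilon)^2=\int(x+\varepsilon)^{-2}dm(x)$, which gives positivity, monotonicity and the last assertion.

By (2.5), $\int(x+\varepsilon)^{-1}dm\le r^2/\lambda$ for every $\varepsilon>0$. Hence $m(\{0\})=0$ and $\int x^{-1}dm<\infty$. As $\varepsilon(x+\varepsilon)^{-2}\le x^{-1}$, dominated convergence gives $\varepsilon N_r(\varepsilon)^2\to0$. ∎

**Lemma 2.3.** *Suppose that (2.3) and (2.4) hold.*

*(a) If $\lambda>0$, then $|\mu-\lambda|\le c\,\varepsilon N_r(\varepsilon)$.*

*(b) If $\lambda=0$, then $\mu\le c\sqrt\varepsilon$. If, in addition, some solution $u$ of (1.1) has $\|Bu\|<r$, then $\mu\le c\varepsilon$.*

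*Proof.* (a) Put $L=Q+\lambda\tilde B^*\tilde B$ and $e=s(\lambda)-u_*$. Then $\|L-M_\lambda\|\le c\varepsilon$ and

$$Le=b-A^*f-(L-M_\lambda)u_*.$$

Since $L\ge\varepsilon I$, we obtain successively

$$\|Le\|\le c\varepsilon,\qquad\|e\|\le c,\qquad\|(M_\lambda+\varepsilon I)e\|\le c\varepsilon,\qquad\|Be\|^2\le c\varepsilon.$$

The usual duality argument for a linear functional of the error gives

$$|\langle q,e\rangle|=|\langle(M_\lambda+\varepsilon I)^{-1}q,(M_\lambda+\varepsilon I)e\rangle|\le c\,\varepsilon N_r(\varepsilon).$$

Now $\varphi(\lambda)$ differs from $\|B(u_*+e)\|^2=r^2+2\langle q,e\rangle+\|Be\|^2$ by at most $c\varepsilon$, and $N_r(\varepsilon)\ge N_r(1)>0$. Therefore

$$|\varphi(\lambda)-r^2|\le c\,\varepsilon N_r(\varepsilon). \tag{2.6}$$

The same estimate holds for $\varphi(\mu)$. This is clear in the first case of (2.3), and in the second case $\varphi(\lambda)\le\varphi(0)\le r^2$.

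The right side of (2.6) tends to zero and $\varphi$ is monotone, so $\varphi\ge r^2/2$ between $\lambda$ and $\mu$. There $-\varphi'\ge r^4/(2c_0)$ by Lemma 2.1, and (a) follows.

(b) We may assume $\mu>0$. Put $w=s(\mu)$. Then $\|\tilde Bw\|^2\ge r^2-\varepsilon\ge r^2/2$, and $\mu\le c$ by Lemma 2.1. Fix a solution $u$ and put $e=w-u$. Since $A^*Au=A^*f$,

$$Qe+\mu\tilde B^*\tilde Bw=\xi,\qquad\text{where}\quad \xi=b-Qu,\quad\|\xi\|\le c\varepsilon. \tag{2.7}$$

Take the inner product with $2e$ and use

$$2\langle\tilde Bw,\tilde Be\rangle\ge\|\tilde Bw\|^2-\|\tilde Bu\|^2\ge r^2-\|Bu\|^2-c\varepsilon,\qquad 2\langle\xi,e\rangle\le\langle Qe,e\rangle+c\varepsilon.$$

The result is

$$\langle Qe,e\rangle+\mu(r^2-\|Bu\|^2)\le c\varepsilon.$$

This proves the second assertion. It also gives $\|e\|\le c$ and $\|Qe\|\le c\sqrt\varepsilon$. The inner product of (2.7) with $w$ then yields $\mu r^2/2\le c\sqrt\varepsilon$. ∎

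The next lemma shows that a rank one perturbation of $B$ can move the multiplier by the amount allowed in Lemma 2.3(a).

**Lemma 2.4.** *Let $\lambda>0$. Suppose that a self-adjoint operator $Q$, an element $w$ and a number $\mu$ satisfy*

$$(Q+\mu B^*B)w=A^*f,\qquad\|Bw\|=r, \tag{2.8}$$

$$\|Q-A^*A\|\le\varepsilon,\qquad\|w\|\le c_0,\qquad\|B(w-u_*)\|+|\mu-\lambda|\le c_0\sqrt\varepsilon. \tag{2.9}$$

*Then (2.8) also holds, with the same $Q$, for some $B_1$, $w_1$ and $\mu_1>0$ such that*

$$\|B_1-B\|\le\varepsilon,\qquad\|w_1-w\|\le1,\qquad\mu_1-\mu\ge c^{-1}\varepsilon N_r(\varepsilon)-c\varepsilon.$$

*Proof.* Write $C=B^*B$, $R=(M_\lambda+\varepsilon I)^{-1}$, $y=Rq$, $N=\|y\|=N_r(\varepsilon)$ and $k=\langle q,y\rangle$. By (2.5),

$$0<\langle(M_\lambda+I)^{-1}q,q\rangle\le k\le r^2/\lambda,\qquad N\le c\varepsilon^{-1/2},\qquad\|By\|\le c.$$

Let $\theta\in(0,1]$. Until $\theta$ is fixed, the constants do not depend on it. Define

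$$e=\frac{\theta\varepsilon}NRy,\qquad\tau=\frac{\theta\varepsilon N}k,\qquad d=e-\tau y.$$

Then $\langle q,e\rangle=\theta\varepsilon N=\tau k$, so $\langle q,d\rangle=0$. Moreover,

$$\|M_\lambda e\|\le\theta\varepsilon,\qquad\tau\le c\theta\sqrt\varepsilon,\qquad\|d\|\le c\theta,\qquad\|Bd\|\le c\theta\sqrt\varepsilon.$$

Using $M_\lambda y=q-\varepsilon y$, we find

$$(Q+(\mu+\tau)C)(w+d)-A^*f=M_\lambda e+\tau\varepsilon y+(Q-A^*A)d+(\mu-\lambda+\tau)Cd+\tau C(w-u_*),$$

$$\|B(w+d)\|^2-r^2=2\langle B(w-u_*),Bd\rangle+\|Bd\|^2.$$

Every term on the two right sides is bounded by $c\theta\varepsilon$. Hence the element $w_1=r(w+d)/\|B(w+d)\|$ satisfies $\|Bw_1\|=r$ and $\|w_1-w\|\le c\theta$, and the residual

$$\xi=(Q+(\mu+\tau)C)w_1-A^*f$$

has norm at most $c\theta\varepsilon$. Put

$$\mu_1=\mu+\tau-r^{-2}\langle\xi,w_1\rangle,\qquad\zeta=(Q+\mu_1C)w_1-A^*f.$$

Then $\mu_1\ge\lambda/2$, $\langle\zeta,w_1\rangle=0$ and $\|\zeta\|\le c\theta\varepsilon$. Define

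$$B_1x=Bx-\frac{\langle\zeta,x\rangle}{\mu_1r^2}Bw_1.$$

We have $B_1w_1=Bw_1$ and $\mu_1B_1^*B_1w_1=\mu_1Cw_1-\zeta$, which gives (2.8) for $B_1,w_1,\mu_1$. Finally,

$$\|B_1-B\|\le c\theta\varepsilon,\qquad\mu_1-\mu\ge\theta\varepsilon(\lambda N/r^2-c).$$

It remains to fix $\theta$ sufficiently small. ∎

**Theorem 1.** *Suppose that (2.1) holds, $r$ is admissible and $\lambda>0$. There is $c=c(A,B,f,r)$ such that, for all sufficiently small $\varepsilon$,*

$$c^{-1}\varepsilon N_r(\varepsilon)\le\Delta_r(\varepsilon)\le c\,\varepsilon N_r(\varepsilon),\qquad c^{-1}\varepsilon N_r(\varepsilon)\le\omega_r(\varepsilon)\le c\,\varepsilon N_r(\varepsilon).$$

*Proof.* Both upper estimates follow from Lemma 2.3(a).

For the lower estimates, apply the method to the exact data, so that $Q=g_\varepsilon(A^*A)^{-1}$. By Lemmas 2.2 and 2.3, zero does not satisfy (2.3). Hence $\varphi(\mu)=r^2$ for some $\mu>0$, and $|\mu-\lambda|\le c\sqrt\varepsilon$. For $w=s(\mu)$ and $e=w-u_*$ we have

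$$(Q+\mu B^*B)e=(\lambda-\mu)q-(Q-A^*A)u_*.$$

The inner product with $e$ gives

$$\varepsilon\|e\|^2+\tfrac\lambda2\|Be\|^2\le c\sqrt\varepsilon\|Be\|+c\varepsilon\|e\|.$$

Thus $\varepsilon\|e\|^2+\|Be\|^2\le c\varepsilon$, and (2.8), (2.9) hold with a suitable $c_0$.

Suppose first that $N_r(\varepsilon)\to\infty$. Lemma 2.4 gives a number $\mu_1$ which the algorithm may return for the data $A,B_1,f$. So $2\Delta_r(\varepsilon)\ge\mu_1-\mu\ge c^{-1}\varepsilon N_r(\varepsilon)$. The same lemma, applied to $A^*A,u_*,\lambda$ in place of $Q,w,\mu$, gives the estimate for $\omega_r$ in view of (1.2).

Suppose now that $N_r$ is bounded, and put $\kappa=1+\varepsilon/(1+\|A\|+\|f\|)$. The problem with data $\kappa A,B,\kappa f$ has the solution $u_*$ and the multiplier $\kappa^2\lambda$. Therefore $\omega_r(\varepsilon)\ge\varepsilon/c$.

For the data $A,B,\kappa f$, the algorithm may return the root $\mu_1>\mu$ of $\kappa^2\varphi(t)=r^2$. By Lemma 2.1 the function $t^2\varphi(t)$ is nondecreasing, so $\mu_1\ge\kappa\mu$. Therefore $\Delta_r(\varepsilon)\ge\varepsilon/c$. ∎

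Thus, for $\lambda>0$, the error is $O(\varepsilon)$ exactly when $q$ lies in the range of $M_\lambda$. This is the case if that range is closed, since $q$ is orthogonal to the kernel of $M_\lambda$. It is also the case if $A^*A$ and $B^*B$ commute, since then $N_r\le\|u_*\|/\lambda$. The slower orders found below therefore cannot be seen on diagonal examples with $\lambda>0$.

## 3 Rate of Convergence for Almost All Radii

Let $\mathcal H^\gamma$ denote the $\gamma$-dimensional Hausdorff measure. We call a set *polar* if it is contained in a countable union of compact sets of zero logarithmic capacity. Polar sets are $\mathcal H^\gamma$-null for every $\gamma>0$ [8, Chapter 8]. A Lipschitz image of a compact set of zero capacity has zero capacity [10, Theorem 5.3.1].

Let $K\subset\mathbb R$ be compact with positive capacity, let $\nu$ be its equilibrium probability measure, and put

$$\Gamma(z)=\int\ln|z-y|\,d\nu(y)-\ln\operatorname{cap}K.$$

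This function is subharmonic in $\mathbb C$. By Frostman's theorem [10, Theorem 3.3.4], $\Gamma\ge0$ everywhere, and $\Gamma=0$ on $K$ outside a polar set. By the Bernstein–Walsh inequality [10, Theorem 5.5.7], every polynomial $P$ of degree at most $n$ satisfies

$$|P(z)|\le e^{n\Gamma(z)}\max_K|P|,\qquad z\in\mathbb C. \tag{3.1}$$

Estimating derivatives through the equilibrium measure is a known technique in the theory of polynomial inequalities (see [11]). We prove the variant that we need.

**Lemma 3.1.** *Let $K\subset[-1/8,1/8]$ be compact. For $x\in K$, let $\beta_n(x)$ be the supremum of $|\Phi'(x)|$ over all functions $\Phi$ holomorphic in the unit disc with $|\Phi|\le2^n$ in the disc and $|\Phi|\le1$ on $K$.*

*(a) If $0<\gamma\le1$, then $\beta_n(x)=O(n^{1/\gamma})$ for $\mathcal H^\gamma$-almost every $x\in K$.*

*(b) For all $x\in K$ outside a polar set, $\limsup_{n\to\infty}n^{-1}\ln\beta_n(x)\le0$.*

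*Proof.* We may assume $\operatorname{cap}K>0$. Let $P$ be the Taylor polynomial of $\Phi$ of degree $n$ at the origin. For $|z|\le1/2$,

$$|\Phi(z)-P(z)|\le2^n\sum_{j>n}2^{-j}=1.$$

So $|P|\le2$ on $K$, and (3.1) gives $|\Phi(z)|\le3e^{n\Gamma(z)}$ for $|z|\le1/2$. By Cauchy's inequality,

$$\beta_n(x)\le\frac3h\exp\Big(n\max_{|z-x|\le h}\Gamma(z)\Big),\qquad0<h\le\frac14. \tag{3.2}$$

If $\Gamma(x)=0$, the maximum in (3.2) tends to zero with $h$, by upper semicontinuity. This proves (b).

For (a), put $\Lambda(x)=\sup_{h>0}h^{-\gamma}\nu([x-h,x+h])$. By Vitali's covering lemma, the set $\{\Lambda>a\}$ can be covered by intervals $I_j$ with $\sum|I_j|^\gamma\le10^\gamma/a$. Hence $\mathcal H^\gamma$-almost every $x\in K$ satisfies both $\Lambda(x)<\infty$ and $\Gamma(x)=0$.

For such $x$, the mean value of $\Gamma$ over the circle $|z-x|=2h$ equals

$$\int\ln^+\frac{2h}{|y-x|}\,d\nu(y)=\int_0^{2h}\nu([x-s,x+s])\frac{ds}s\le\frac{\Lambda(x)}\gamma(2h)^\gamma.$$

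Since $\Gamma$ is nonnegative and subharmonic, Poisson's inequality bounds it in the disc $|z-x|\le h$ by three times this mean value. Taking $h=n^{-1/\gamma}/4$ in (3.2) proves (a). ∎

**Theorem 2.** *Let $A,B,f$ be arbitrary and suppose that (2.1) holds. As $\varepsilon\to0$, each of the quantities $\Delta_r(\varepsilon)$ and $\omega_r(\varepsilon)$ is*

*(a) $O(\sqrt\varepsilon)$ for every admissible $r$;*

*(b) $O(\varepsilon\ln^{1/\gamma}(1/\varepsilon))$ for $\mathcal H^\gamma$-almost every admissible $r$, for any $0<\gamma\le1$; in particular, it is $O(\varepsilon\ln(1/\varepsilon))$ for Lebesgue almost every admissible $r$;*

*(c) $O(\varepsilon^\theta)$ for all $\theta<1$, for every admissible $r$ outside a polar set.*

*The constants may depend on $A,B,f,r$ and on $\gamma$ or $\theta$. The exceptional sets depend only on $A,B,f$ and, in (b), on $\gamma$.*

*Proof.* Part (a) follows from Lemmas 2.2 and 2.3.

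If $r$ is admissible and $\lambda=0$, then $r\ge r_1:=\inf\{\|Bu\|:A^*Au=A^*f\}$. For $r>r_1$, Lemma 2.3(b) gives the order $O(\varepsilon)$. We put the single point $r_1$ into the exceptional sets. By Theorem 1, it remains to estimate $N_r$ for radii with $\lambda>0$.

*Step 1. Reduction to a derivative.* In the complexification of $H$, define

$$v_\varepsilon(z)=(A^*A+zB^*B+\varepsilon I)^{-1}A^*f,\qquad\operatorname{Re}z>0.$$

The real part of the operator being inverted is at least $\varepsilon I$. Thus $v_\varepsilon$ is holomorphic and

$$\|v_\varepsilon(z)\|\le\|A^*f\|/\varepsilon. \tag{3.3}$$

For real $t>0$, write $R=(M_t+\varepsilon I)^{-1}$. Then $v_\varepsilon'(t)=-RB^*Bv_\varepsilon(t)$. If $M_tu=A^*f$ for some $u$, then

$$\|v_\varepsilon(t)\|=\|RM_tu\|\le\|u\|,\qquad u-v_\varepsilon(t)=\varepsilon Ru. \tag{3.4}$$

Taking $t=\lambda$, $u=u_*$ and using (2.5), we obtain

$$N_r(\varepsilon)\le\|v_\varepsilon'(\lambda)\|+\varepsilon\|RB^*BRu_*\|\le\|v_\varepsilon'(\lambda)\|+\|u_*\|/\lambda. \tag{3.5}$$

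*Step 2. Estimate of the derivative.* For rational $t_0>0$ and $k\in\mathbb N$, let

$$E=E(t_0,k)=\{t:\ |t-t_0|\le t_0/8,\ \ M_tu=A^*f\text{ for some }u\text{ with }\|u\|\le k\}.$$

This set is compact, by weak compactness of balls in $H$. These countably many sets contain the positive multipliers of all admissible radii.

For a unit vector $y\in H$, consider

$$\Phi(z)=k^{-1}\langle v_\varepsilon(t_0(1+z)),y\rangle.$$

By (3.3) and (3.4), it satisfies the conditions of Lemma 3.1 with $K=t_0^{-1}E-1$ and $n=\lceil\log_2(2+\|A^*f\|/\varepsilon)\rceil$. Taking the supremum over $y$ gives

$$\|v_\varepsilon'(t)\|\le\frac k{t_0}\,\beta_n\Big(\frac t{t_0}-1\Big),\qquad t\in E.$$

Hence $\|v_\varepsilon'(t)\|=O(\ln^{1/\gamma}(1/\varepsilon))$ for $\mathcal H^\gamma$-almost every $t\in E$. Outside a polar subset of $E$, we also have $\|v_\varepsilon'(t)\|=O(\varepsilon^{\theta-1})$ for all $\theta<1$.

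*Step 3. From multipliers to radii.* For $t\in E$ and $M_tu=A^*f$, relations (2.5) and (3.4) show that

$$\rho(t):=\|Bu\|=\lim_{\varepsilon\to0}\|Bv_\varepsilon(t)\|.$$

For every $t>0$ we have $t\|Bv_\varepsilon(t)\|^2\le\langle f-Av_\varepsilon(t),Av_\varepsilon(t)\rangle\le\|f\|^2$. By (2.5),

$$\|Bv_\varepsilon'(t)\|\le\|Bv_\varepsilon(t)\|/t\le\|f\|\,t^{-3/2}.$$

So $\rho$ is Lipschitz on $E$. It therefore maps the exceptional sets of Step 2 to an $\mathcal H^\gamma$-null set and a polar set, respectively.

An admissible radius with multiplier $\lambda\in E$ equals $\rho(\lambda)$. After removing these images for all $t_0$ and $k$, assertions (b) and (c) follow from (3.5). ∎

## 4 Sharpness of the Estimates

We construct problems in which one coordinate of the solution in each block oscillates in a prescribed way as a function of the multiplier.

**Lemma 4.1.** *Let $a_j>0$, $n_j\ge1$, $\vartheta_j\in\mathbb R$ and $0<\varepsilon_j\le1$, $j\in\mathbb N$, satisfy*

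$$\sum_ja_j^2\varepsilon_je^{2\pi n_j}<\infty. \tag{4.1}$$

*There exist $A,B,f$ and a diffeomorphism $\rho$ of $(0,\infty)$ onto itself with the following property. If $t>0$ and*

$$\sum_ja_j^2\sin^2(n_j\ln t+\vartheta_j)<\infty, \tag{4.2}$$

*then $r=\rho(t)$ is admissible, its multiplier is $t$, and for some $c_t>0$*

$$N_r(\varepsilon_j)\ge c_t\,a_jn_j|\cos(n_j\ln t+\vartheta_j)|\qquad\text{for all }j. \tag{4.3}$$

*Proof.* Let $X$ be the real space $L^2((0,\infty),m)$, where

$$dm=m_0\,x^{-3/4}(1+x)^{-1/2}dx$$

and $m_0$ is chosen so that $\|\mathbf 1\|=1$. Let $A_0$ and $B_0$ be the operators of multiplication by $\sqrt{x/(1+x)}$ and $1/\sqrt{1+x}$. Let $W_j$ multiply constants by $\sqrt{\varepsilon_j}$ and act as the identity on $\mathbf 1^\perp$. On $H=F=G=\bigoplus_jX$ put

$$A=\bigoplus_jA_0W_j,\qquad B=\bigoplus_jB_0W_j,$$

$$f_j(x)=\frac{a_j\sqrt{\varepsilon_j}}{\pi m_0}\operatorname{Im}\Big[e^{i\vartheta_j}\sin\big(\pi(\tfrac34+in_j)\big)\,x^{in_j}\Big].$$

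By (4.1), $f=(f_j)\in F$.

The $j$-th block of $M_t$ is $M_{t,j}=W_jD_tW_j$, where $D_t$ is multiplication by $(x+t)/(1+x)$. In particular,

$$M_{t,j}\ge\min\{1,t\}\,\varepsilon_jI. \tag{4.4}$$

The $j$-th block of the equation $M_tu=A^*f$ has the solution

$$u_j(t)=W_j^{-1}y_j(t),\qquad y_j(t)=D_t^{-1}A_0f_j=\frac{\sqrt{x(1+x)}}{x+t}f_j.$$

We use Euler's integral

$$\int_0^\infty\frac{x^{z-1}}{x+t}\,dx=\frac{\pi t^{z-1}}{\sin\pi z},\qquad 0<\operatorname{Re}z<1,$$

with $z=\frac34+in_j$. It gives $\langle y_j(t),\mathbf 1\rangle=\sqrt{\varepsilon_j}\,h_j(t)$, where

$$h_j(t)=a_jt^{-1/4}\sin(n_j\ln t+\vartheta_j).$$

Consequently,

$$u_j(t)=y_j(t)+(1-\sqrt{\varepsilon_j})h_j(t)\mathbf 1,\qquad\langle u_j(t),\mathbf 1\rangle=h_j(t).$$

Define $\rho(t)>0$ by

$$\rho(t)^2=\sum_j\|B_0y_j(t)\|^2=\int\frac x{(x+t)^2}\sum_jf_j(x)^2\,dm(x).$$

This function is smooth, has a negative derivative and tends to zero as $t\to\infty$. It tends to infinity as $t\to0$, because $\int x^{-1}f_1^2\,dm=\infty$. So $\rho$ is a diffeomorphism of $(0,\infty)$.

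Under (4.2), the element $u=(u_j(t))$ belongs to $H$ and satisfies $M_tu=A^*f$ and $\|Bu\|=\rho(t)$. By (1.2), it solves the problem with $r=\rho(t)$, and $\lambda=t$. Since $M_t$ is injective, $u=u_*$.

Differentiating the block equation in $t$ shows that the $j$-th component of $B^*Bu$ is $-M_{t,j}u_j'(t)$. By (4.4),

$$N_r(\varepsilon_j)\ge\|(M_{t,j}+\varepsilon_jI)^{-1}M_{t,j}u_j'(t)\|\ge\tfrac12\min\{1,t\}\,|h_j'(t)|.$$

Finally,

$$a_jn_jt^{-5/4}\cos(n_j\ln t+\vartheta_j)=h_j'(t)+\frac{h_j(t)}{4t}.$$

The sequence $h_j(t)$ is bounded by (4.2), and $N_r(\varepsilon_j)\ge N_r(1)>0$. This proves (4.3). ∎

Given a positive function $\psi$, let $S_\psi$ be the set of admissible radii with $\lambda>0$ for which

$$\limsup_{\varepsilon\to0}\frac{\min\{\Delta_r(\varepsilon),\omega_r(\varepsilon)\}}{\psi(\varepsilon)}=\infty.$$

By Theorem 1, this condition is equivalent to $\limsup_{\varepsilon\to0}\varepsilon N_r(\varepsilon)/\psi(\varepsilon)=\infty$. Hence $S_\psi$ is the same for all families (2.1).

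**Theorem 3.** *(a) If $\psi(\varepsilon)=o(\sqrt\varepsilon)$, there are $A,B,f$ for which $S_\psi\ne\emptyset$.*

*(b) If $\psi(\varepsilon)=o(\varepsilon\ln(1/\varepsilon))$, there are $A,B,f$ for which $S_\psi=(0,\infty)$.*

*(c) If $0<\gamma<1$ and $\psi(\varepsilon)=o(\varepsilon\ln^{1/\gamma}(1/\varepsilon))$, there are $A,B,f$ for which $\mathcal H^\gamma(S_\psi)>0$.*

*Proof.* In each case we apply Lemma 4.1.

(a) Choose $\varepsilon_j\to0$ with $\psi(\varepsilon_j)\le4^{-j}\sqrt{\varepsilon_j}$. Take $n_j=1$, $\vartheta_j=0$, $a_j=2^{-j}/\sqrt{\varepsilon_j}$ and $t=1$. Conditions (4.1) and (4.2) hold, and (4.3) gives $\varepsilon_jN_r(\varepsilon_j)/\psi(\varepsilon_j)\ge c_12^j$.

In (b), where we set $\gamma=1$, and in (c), we take $\varepsilon_j=e^{-7n_j}$. By assumption,

$$\chi(n):=e^{7n}\psi(e^{-7n})=o(n^{1/\gamma}),\qquad n\to\infty.$$

It suffices to show that $\varepsilon_j\to0$ and that $N_r(\varepsilon_j)/\chi(n_j)$ is unbounded.

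(b) Choose $n_{2k-1}=n_{2k}\ge k$ with $\chi(n_{2k})\le4^{-k}n_{2k}$, and put

$$a_{2k-1}=a_{2k}=2^{-k},\qquad\vartheta_{2k-1}=0,\qquad\vartheta_{2k}=\pi/2.$$

Then (4.1) holds, since $7>2\pi$, and (4.2) holds for every $t>0$. For one of the indices $j\in\{2k-1,2k\}$, the cosine in (4.3) has modulus at least $1/2$. For this index $N_r(\varepsilon_j)/\chi(n_j)\ge c_t2^{k-1}$.

(c) We use a standard Cantor construction of Jarník type (cf. [3, Chapter 4]). Its $j$-th level consists of $p_j$ disjoint closed intervals of length $\ell_j=p_j^{-1/\gamma}$. Level zero is $[0,1]$.

Suppose that level $j-1$ is given. The middle half of each of its intervals contains at least

$$k_j=\lfloor n_j\ell_{j-1}/(2\pi)\rfloor$$

points of $(\pi/n_j)\mathbb Z$. Select $k_j$ such points in each interval, put $p_j=k_jp_{j-1}$, and take the selected points as the centres of the intervals of level $j$. With the earlier levels fixed, $\ell_j=O(n_j^{-1/\gamma})$ as $n_j\to\infty$. So we can choose $n_j\ge j+1$ such that

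$$k_j\ge2,\qquad n_j\ell_j\le1,\qquad\ell_j\,\chi(n_j)\le4^{-j}. \tag{4.5}$$

The first two conditions ensure that the new intervals are disjoint and lie in those of level $j-1$. Let $Z$ be the intersection of all levels.

Let $\nu$ be the probability measure on $Z$ that gives mass $1/p_j=\ell_j^\gamma$ to each interval of level $j$. An interval $I$ of length $h\in[\ell_j,\ell_{j-1})$ meets at most $2+hn_j/\pi$ intervals of level $j$. Since $k_j\ge n_j\ell_{j-1}/(4\pi)$,

$$\nu(I)\le2\ell_j^\gamma+4h\,\ell_{j-1}^{\gamma-1}\le6h^\gamma.$$

By the mass distribution principle, $\mathcal H^\gamma(Z)>0$.

Now put $\vartheta_j=0$ and $a_j=2^{-j}/(n_j\ell_j)$. As $p_j\le n_j$, we have $a_j\le2^{-j}n_j^{1/\gamma}$, so (4.1) holds. If $\ln t\in Z$, then

$$|\sin(n_j\ln t)|\le n_j\ell_j/2\le1/2.$$

Thus (4.2) holds and $|\cos(n_j\ln t)|\ge1/2$. By (4.3) and (4.5), for $r=\rho(t)$,

$$\frac{N_r(\varepsilon_j)}{\chi(n_j)}\ge\frac{c_t\,2^{-j-1}}{\ell_j\,\chi(n_j)}\ge c_t2^{j-1}.$$

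Hence $S_\psi$ contains the image of $Z$ under the map $y\mapsto\rho(e^y)$. This map is bi-Lipschitz on $[0,1]$, so $\mathcal H^\gamma(S_\psi)>0$. ∎
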